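# Theory Discovery and Equational Background Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

One function symbol, together with identity, can make the complete first-order truth undiscoverable in the limit. This paper determines which equational laws restore discoverability, assuming that the laws are locally finite (finitely many individuals always generate a finite algebra). There are two cases. Either no bound on the quantifier complexity of the evidence suffices, or, once one individual is named, every world splits into a module over a fixed finite ring and a unary algebra shaped like a tree of bounded height. In the second case we compute exactly what evidence is needed. In logical terms, this is a converse to the Baur–Monk theorem for locally finite varieties. We also show that, among arbitrary varieties of groups, evidence of bounded complexity suffices only for the abelian ones, and that local finiteness cannot be dropped when infinitely many operations are allowed.

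## 1. Introduction

Kelly (1988) classified hypothesis languages by the difficulty of discovering the complete truth expressible in them. Function symbols fared badly. By his Proposition 12, unary functions, identity and one quantifier alternation already defeat every investigator. But that result concerns investigators who know nothing in advance, and operations usually come with laws. Which laws help?

Some certainly do. By the theorem of Baur (1976a) and Monk (1975), every sentence about the modules over a ring reduces to a Boolean combination of sentences with two quantifier blocks. We shall see that such a reduction is just what discovery requires. So the question asks for a converse: which equational theories admit a bound on quantifier alternation? This paper answers it for all locally finite theories, and computes the optimal bound.

The connection between alternation and discovery is due to Kelly (1989), Kelly and Glymour (1990), and Osherson, Stob and Weinstein (1991). Gajarský et al. (2024) characterized bounded alternation for subgraph-closed classes of graphs. I know of no earlier characterization for varieties.

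The algebras that appear in the answer are familiar. McKenzie and Valeriote (1989) found the same module and unary factors in decidable locally finite varieties. Hart, Starchenko and Valeriote (1994) found a similar decomposition for superstable varieties, continuing work of Baldwin and McKenzie (1982). Those hypotheses are not available to us. Boolean algebras are decidable but will turn out to have unbounded alternation, while the modules over some finite rings are undecidable (Baur 1976b). We therefore derive the decomposition directly. The argument uses a theorem of Kiss and Valeriote (1993), the h-formulas of Palyutin (1980), and localization to idempotent terms in the manner of Hobby and McKenzie (1988).

First, I describe the two tame situations informally. Then I fix a framework, state the results, and prove them.

## 2. Two Ways to Tame a Function Symbol

Imagine that the individuals are quantities that can be added, and that every operation is linear. The solution sets of a linear system, for different values of its parameters, are translates of one another. What is learned about one of them holds for all, so nested quantifiers reveal little.

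Now imagine that the operations only classify. One takes a specimen to its species, another takes a species to its genus, and so on. Here nested quantifiers do reveal something: there may be a genus in which every species has exactly two specimens. But once the ranks of the taxonomy are exhausted, further quantifiers add nothing.

A world can consist of one part of each kind, with no interaction between them. Our main result says that, under locally finite laws, this is the only way to bound the difficulty of discovery. Any other behavior allows a Boolean algebra to be defined in some of the possible worlds, and Boolean algebras pose questions of unbounded complexity.

## 3. A Mathematical Framework

Fix a countable vocabulary of function symbols, with identity. A *variety* V is the class of all algebras satisfying some set of equations. The possible worlds are its countable members. V is *locally finite* if its finitely generated members are finite. A variety generated by one finite algebra is always locally finite.

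The classes Σₖ and Πₖ are the usual ones, with k blocks of like quantifiers. A *k-presentation* of a world M interprets the variables onto M and lists exactly the Σₖ and Πₖ formulas that are then true. A 0-presentation lists only literals, as in Kelly (1988). An *investigator* maps finite initial segments of presentations to recursively axiomatized theories.

- An investigator *AE-converges* if, for each sentence s, from some stage on its conjecture entails s just in case s is true in M. It *EA-converges* if one stage serves for all s.
- V is *solvable from k-data* if some investigator AE-converges on every k-presentation of every world in V.
- The *level* of V is the least ℓ ≥ 1 such that every sentence is equivalent in V to a Boolean combination of Σ_ℓ sentences. If there is no such ℓ, the level is infinite.

Now let V be locally finite. Let V_c be V with a new constant c, which may name any element. A *sort* is the range of a unary term e of V_c satisfying e(e(x)) = e(x). The whole universe is the *home sort*. In any sort we write c for e(c). An *operation* is a term considered on given sorts, with values in a given sort. Operations that agree throughout V_c are identified, so there are finitely many of each arity.

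A set 𝒮 of sorts *covers* a sort U if an identity

x = t(f₁x, …, fₙx)

holds on U, where each fⱼ takes U into a member of 𝒮. Suppose that 𝒮 covers the home sort. Then x ↦ (f₁x, …, fₙx) identifies the home sort with an equationally defined set of tuples. So V_c is equivalent to the many-sorted variety with sorts 𝒮 and all operations among them (cf. McKenzie 1996). Formulas translate in both directions without adding quantifier blocks.

We say that V is *split* if it is locally finite and some such 𝒮 can be divided into *additive* and *static* sorts as follows.

- **(S1)** Each additive sort is an abelian group, with zero c, under some operation +. Every operation into it has the form b + r₁x₁ + … + rₙxₙ. Here b is constant, the xᵢ have additive sorts, and the rᵢ are operations that are group homomorphisms.
- **(S2)** Every operation into a static sort depends on at most one variable, and that variable has a static sort.
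- **(S3)** Of any two unary operations f, g on a static sort, one is a function of the other. That is, f = hg or g = hf for some operation h.

The matrices of homomorphic operations among the additive sorts form a finite ring R, the *ring* of the splitting. Its *depth* d is the greatest length of a sequence of nonconstant unary operations on one static sort, each a function of its predecessor but not conversely. If there are no such operations, d = 0.

Given (S1) and (S2), a member of V_c is just a pair (P, Q). Here P is an R-module with named constants, and Q is a many-sorted unary algebra with named constants. The two parts can be chosen independently. Every R-module occurs as P, with its constants set to zero. The laws governing Q involve one variable at a time, so they are preserved when algebras are glued along common subalgebras.

Finally, the *h-formulas* are built from equations by conjunction, existential quantification, and the rule taking φ and ψ to

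∃x̄ φ ∧ ∀x̄ (φ → ψ).

We say that V is *rectangular* if every finite member satisfies

φ(ū, v̄) ∧ φ(ū, v̄′) ∧ φ(ū′, v̄) → φ(ū′, v̄′)

for every h-formula φ and every division of its variables into two groups.

## 4. Theorems

The first proposition is essentially known from the work on discovery cited in Section 1. A proof is included below.

**Prop 1:** A variety is solvable from k-data if and only if its level is at most k + 1.

Put λ(R, d) = max(d, 1) if R is semisimple, and λ(R, d) = max(d, 2) otherwise. The zero ring counts as semisimple.

**Main Theorem:** *For a locally finite variety V, the following are equivalent.*

1. *V is solvable from k-data for some k.*
2. *V has finite level.*
3. *V is rectangular.*
4. *V is split.*

*If V has a splitting with ring R and depth d, then its level is exactly λ(R, d). In particular, it is solvable from literals if and only if R is semisimple and d ≤ 1.*

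The theorem follows from Propositions 1, 2, 3, 7 and 8.

**Positive Results**

**Prop 2:** Every locally finite, rectangular variety is split.

**Prop 3:** A split variety has level at most λ(R, d).

**Prop 4:** A locally finite variety of level 1 with a finite vocabulary is solvable from literals by a computable investigator.

**Prop 5:** There is an algorithm that, given a finite algebra with finitely many operations, computes the level of the variety it generates.

**Prop 6:** Some nontrivial variety of Boolean algebras with countably many additional operations has level 1. So the Main Theorem fails without local finiteness.

**Negative Results**

**Prop 7:** A variety that is not rectangular has infinite level.

**Prop 8:** A split variety has level at least λ(R, d).

**Prop 9:** A variety of groups, locally finite or not, has infinite level unless all its members are abelian.

**Prop 10:** For a nontrivial locally finite variety, no investigator EA-converges on all 0-presentations of its worlds.

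For example, sets, actions of a fixed finite group, and vector spaces over a fixed finite field have level 1. Abelian groups of exponent dividing 4 have level 2. One unary function subject to fᵈ(x) = fᵈ(y) gives level d, for each d ≥ 1. Semilattices have infinite level, since x ∧ y = x is not rectangular in the two-element semilattice.

Two questions are not settled here.

**Open Question 1:** Is there an example like that of Proposition 6 with a finite vocabulary?

**Open Question 2:** Does rectangularity imply finite level for locally finite universal Horn theories that are not equational?

### Proof of Proposition 1

Suppose that the level is at most k + 1. A true Σₖ₊₁ sentence is eventually verified by k-data, and a false one never is. So we can guess the truth value of each sentence, and the guess is eventually correct. Enumerate the sentences. At stage n, sign the first n of them according to the current guesses, and conjecture the longest consistent initial segment of this list. This investigator AE-converges.

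Suppose that the level exceeds k + 1. By compactness, some A and B in V satisfy the same Σₖ₊₁ sentences, while a sentence s holds in A and fails in B. The Σₖ and Πₖ diagram of any model of Th(A) is consistent with Th(B), and conversely. So there is a chain M₀ ⊆ M₁ ⊆ … of countable models, alternately of Th(A) and Th(B), whose inclusions preserve Σₖ and Πₖ formulas. The inclusions into its union M preserve them as well.

Given a purported solution, present M₀ until its conjecture entails s. Continue with a presentation of M₁ until its conjecture does not entail s, then with M₂, and so on. Between phases, name further elements and list further facts, so that the result is a k-presentation of M. On it the investigator does not converge. ∎

### Proof of Proposition 2

We may assume that V is nontrivial. Rectangularity passes to V_c, since c can be treated as a parameter. It also applies to formulas about sorts, since membership in a sort is expressed by an equation.

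*Step 1: Two tools.* Apply rectangularity to t(x̄, ȳ) = t(x̄′, ȳ), with x̄′ as one group of variables and x̄, ȳ as the other. We obtain the *term condition*:

**(TC)** t(x̄, ȳ) = t(x̄′, ȳ) implies t(x̄, z̄) = t(x̄′, z̄).

This holds throughout V_c, because a failure would lie in a finite subalgebra.

Kiss and Valeriote (1993) proved that, in a locally finite variety satisfying (TC), every subalgebra of a member is a class of some congruence. In a free algebra, then, the subalgebra generated by x, z and t(x, ȳ) contains t(z, ȳ). So, as Klukovits (1975) observed, for each operation t there is an operation k with

**(K)** k(x, z, t(x, ȳ)) = t(z, ȳ).

*Step 2: The choice of sorts.* The *size* of a sort is its cardinality in the free V_c-algebra on one generator. Choose 𝒮 covering the home sort, with as few sorts of the largest size as possible, then as few of the next size, and so on. After this step, all operations considered are among the sorts of 𝒮.

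Call a unary operation on U ∈ 𝒮 a *unit* if it maps U to itself invertibly. Call every other unary operation from U into a sort of 𝒮 *radical*. We claim:

**(I)** No identity x = t(f₁x, …, fₙx) holds on U with all the fⱼ radical.

Suppose that one does. Substitute the identity into itself N times, at the places where fⱼ maps U into U. This recovers x from values in other sorts of 𝒮, and from values of products of N non-units on U. In a finite semigroup, every sufficiently long product can be written as geh with e idempotent. Here e is a non-unit, so its range is a sort smaller than U. Thus U is covered by smaller sorts and the other members of 𝒮, contrary to the choice of 𝒮. This proves (I).

*Step 3: Additive sorts.* Say that t(x, ȳ) is *invertible in x* if t(x, c̄) is a unit. In that case (TC) makes each map t(·, ȳ) injective. Its inverse is given by an operation, since in the finite free algebra on x, ȳ some iterate of the map fixes x.

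Call U *static* if every operation into U that is invertible in one variable depends on no other variable. Call U *additive* otherwise.

Let U be additive. After composing with a unit, we have an operation t that depends on ȳ and satisfies t(x, c̄) = x. Take k from (K), and put

δ(z, u) = k(c, z, u), β(u) = δ(c, u).

Then δ(z, t(c, ȳ)) = t(z, ȳ). In particular δ(z, c) = z, and β fixes every t(c, ȳ).

Let e be an idempotent power of β. Since δ is invertible in z, there is an operation π with

x = δ(πx, ex).

It satisfies π(t(c, ȳ)) = c. By (TC), t(c, ȳ) is not constant, so π is radical. By (I), e is a unit, and hence so is β. Define

z + u = δ(z, β⁻¹u).

Then z + c = z and c + u = u. Let subtraction invert + in its first variable, so that y − y = c and x − c = x.

For any operation t into U, the difference t(x̄, ȳ) − t(c̄, ȳ) is independent of ȳ when x̄ = c̄. By (TC), it is always independent of ȳ. Hence

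**(†)** t(x̄, ȳ) = (t(x̄, c̄) − t(c̄, c̄)) + t(c̄, ȳ).

Applied to y + x and to (x + y) + z, this gives commutativity and associativity. So U is an abelian group. By (†), every operation into U is a constant plus a sum of unary operations r with r(c) = c. If r has an additive domain, then (†) applied to r(x + y) shows that r is a homomorphism.

*Step 4: Operations into static sorts.* Let U be static, and suppose that some operation into U depends on two variables. By (TC), we may put c for its other variables and obtain a binary operation s(y, z) that depends on both. We shall construct a finite algebra that violates rectangularity.

Call two elements of U *twins* if every radical operation agrees on them. By (TC), twins can be exchanged in any argument in which an operation is not invertible. If an operation is invertible in an argument of sort U, it is just a unit applied to that argument, and units carry twins to twins. So the twin relation on U, with equality on the other sorts, is a congruence.

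We first find a finite algebra without distinct twins in which s still depends on both variables. Take k with

k(y, y′, s(y, z)) = s(y′, z).

The operation k(c, c, ·) fixes every s(c, z). It is radical. Otherwise k would ignore y and y′, because U is static, and s would not depend on its first variable. So some radical idempotent on U fixes every s(c, z). By symmetry, some radical idempotent fixes every s(y, c).

Take a finite algebra in which s depends on both variables. Factor it by a congruence maximal among those that identify no two points in the range of any one radical idempotent on U. Distinct points of such a range are never twins. So, by maximality, the quotient A has no distinct twins. By the preceding paragraph, s depends on both variables in A.

Let G be the group of units on U, and let B = Aⁿ, where 2ⁿ > 2|G|. Then B has no distinct twins either. Fix y₀, z₀ in B, and put a = s(y₀, z₀). By (TC), each map s(·, z) and each map s(y, ·) takes at least 2ⁿ values, and the maps s(y, ·) all have the same kernel. So we can choose y₁, and then z₁, so that

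s(y₁, z₀), s(y₀, z₁), s(y₁, z₁) ∉ Ga.

Next we give a a twin, without giving one to these three elements. In the free algebra on one generator x of sort U, let N be the subalgebra generated by the radical images of x. By (I), x ∉ N. By Step 1, N is a congruence class. In the quotient T, it becomes a one-element subalgebra {0}, and x becomes a twin of 0 distinct from 0.

Let B⁺ be the subalgebra of B × T generated by B × {0} and (a, x). Identify B with B × {0}. Since (a, x) is a twin of a, every element of sort U in B⁺ that lies outside B is the image of (a, x) under a unit. Its first coordinate is therefore in Ga. A twin of any b ∈ B must have first coordinate b, because B has no distinct twins. So an element of U in B that lies outside Ga still has no twin but itself.

The statement "s(y, z) is its own only twin" is an h-formula. In B⁺ it holds at (y₁, z₀), (y₀, z₁) and (y₁, z₁), and fails at (y₀, z₀). This contradicts rectangularity.

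Thus each operation into U depends on at most one variable. That variable cannot be additive, for then substituting y + y′ would give an operation that depends on two. This proves (S2).

*Step 5: Operations from static to additive sorts.* Suppose that f maps a static sort U to an additive sort, and that fu ≠ fc in some finite algebra A. In Aⁿ, let uᵢ have u in coordinate i and c elsewhere. Let B be generated by u₁, …, uₙ. By (S2), the sort U has only O(n) elements in B.

But the formula ∃x (fx = w + w′) is rectangular in B. So the range of f is closed under (w, w′) ↦ w + w′ − fc. It therefore contains the 2ⁿ distinct elements

fc + Σ_{i∈J} (fuᵢ − fc), for J ⊆ {1, …, n}.

For large n this is impossible. So every such f is constant. With Step 3, this proves (S1).

*Step 6: Comparability.* Suppose that f and g violate (S3). Let F be the static part of the free algebra on one generator x of their domain. Writing ⟨·⟩ for the generated subalgebra, we have fx ∉ ⟨gx⟩ and gx ∉ ⟨fx⟩.

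Take copies F₁, F₂, F₃ of F, with generators x₁, x₂, x₃. Glue F₁ to F₂ along ⟨gx⟩, and F₂ to F₃ along ⟨fx⟩. With a trivial additive part, this is a finite member of V_c. The formula

∃x (fx = y ∧ gx = z)

holds at (fx₁, gx₁), (fx₂, gx₁) and (fx₂, gx₃). By rectangularity it holds at (fx₁, gx₃). A witness lies in some Fᵢ, which must then contain both fx₁ and gx₃. But fx₁ lies only in F₁, and gx₃ lies only in F₃. This contradiction proves (S3). ∎

### Proof of Proposition 3

A sentence about a pair (P, Q) of unrelated structures is a Boolean combination of sentences about P and sentences about Q. We treat the two parts separately.

The Baur–Monk theorem says that every formula is equivalent, in all R-modules, to a Boolean combination of primitive positive formulas and index sentences. An index sentence says that one primitive positively defined subgroup has index at least n in another, so it is Σ₂. Over a semisimple ring, primitive positive formulas are equivalent to systems of equations (see Prest 1988), and the index sentences become Σ₁. This gives the required bound for P.

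In Q, the constants form a subalgebra C. Call C and the subalgebras generated by single elements *nodes*. By (S3), the nodes contained in a given node form a chain. So the nodes form a tree with root C and height at most d. They have bounded size.

For a node S, let Q_S be the union of S and its descendants. As S′ ranges over the children of S, the sets Q_{S′} ∖ S partition Q_S ∖ S, and no operation leads from one of these sets to another.

Let S have height r, and let s̄ enumerate it. We claim that each sentence about (Q_S, s̄) is equivalent, uniformly in Q, to a Boolean combination of Σ_{d−r} formulas about s̄. If r = d, then Q_S = S, and the claim is clear. If r < d, play the Ehrenfeucht game one child at a time. This reduces the sentence to a Boolean combination of quantifier-free conditions on s̄ and statements of the form:

> At least n children S′ of S have an enumeration s̄′ extending s̄ such that (Q_{S′}, s̄′) satisfies θ.

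Being a child is a quantifier-free condition. By induction, θ is expressed by a Boolean combination of Σ_{d−r−1} formulas. So the displayed statement is Σ_{d−r}. This proves the claim, and the case S = C gives the bound for Q.

Write λ = λ(R, d). Every sentence of V is now equivalent to a Boolean combination of Σ_λ statements about c, whichever element c names. An investigator can let c name the value of the first variable, and proceed as in Proposition 1. So V is solvable from (λ − 1)-data, and Proposition 1 shows that its level is at most λ. ∎

### Proofs of Propositions 4 and 5

For Proposition 4, at stage n find the largest m ≤ n for which the evidence displays the complete operation tables of the subalgebra generated by the first m individuals. Conjecture the sentence that describes this finite algebra up to isomorphism. If there is no such m, conjecture nothing. The procedure is computable, and these algebras increase to the whole world. Each existential sentence eventually has the correct truth value in them. Since the level is 1, so does every sentence.

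For Proposition 5, the terms in any given variables can be listed up to equivalence by computing in the generating algebra. So we can find the set 𝒮 of Step 2 and an identity x = t(f₁x, …, fₙx) for the home sort. By Propositions 2, 3 and 7, the level is finite exactly when this 𝒮 gives a splitting.

Try each division of 𝒮 and each choice of the operations +. Conditions (S1) and (S2) are preserved by composition, so they need only be checked on a generating set of operations. One finite generating set consists of the constants, the unary operations, the operations e∘t for the sorts e in 𝒮, and the operations fⱼ(F(t(x̄₁), …, t(x̄ₘ))) for the basic operations F. Condition (S3), the ring and the depth involve only unary operations. Propositions 3 and 8 then give the level. ∎

### Proof of Proposition 6

Let M₀ be the two-element Boolean algebra. Given Mₙ, let Mₙ₊₁ be its countable reduced power modulo finite sets, expanded as follows.

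For each list t₀, …, tₘ of terms in x̄, y from the vocabulary of Mₙ, add an operation f(x̄). Whenever t₀(x̄, y) = 0 has a solution, f(x̄) is to be a solution. Moreover, it is to make tᵢ nonzero for every i ≥ 1 for which some solution does. Such a value exists: take a suitable solution for each i, and splice these together on disjoint infinite sets of coordinates. Then Mₙ₊₁ satisfies

t₀(x̄, y) = 0 → t₀(x̄, f(x̄)) = 0,

t₀(x̄, y) = 0 ∧ tᵢ(x̄, f(x̄)) = 0 → tᵢ(x̄, y) = 0.

Using joins, write each implication as p(v̄) = 0 → q(v̄) = 0. Add an operation g satisfying

g(0, v̄) = 0 and g(p(v̄), v̄) = q(v̄).

The implication makes this possible, and the two equations entail the implication.

Let V be axiomatized by all these equations and the Boolean laws. Equations survive reduced powers, so the union of the Mₙ is a nontrivial member of V. In V, the formula

∃y (t₀ = 0 ∧ t₁ ≠ 0 ∧ … ∧ tₘ ≠ 0)

is equivalent to its instance at y = f(x̄). So V eliminates quantifiers and has level 1. Yet Boolean meet violates (TC), which holds in every product of a module and a unary algebra. ∎

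### Proof of Proposition 7

We prove a slightly stronger statement, for reuse in Proposition 9. It rests on the invariants of Tarski (1949). Their unbounded quantifier complexity is classical (see Waszkiewicz 1974), and we include the argument that we need.

**Lemma:** *Suppose that, in some A ∈ V, an h-formula defines a quasi-order on a set of tuples, with finitely many equivalence classes, one of which lies strictly below another. Then V has infinite level.*

*Proof.* All spaces below are compact, metrizable and zero-dimensional. For nonempty X, let A[X] ∈ V be the algebra of locally constant functions from X to A. An h-formula holds in A[X] exactly when it holds at every point. This follows by induction, patching witnesses over clopen partitions. So if D is the finite partial order defined in A, the same formula defines D[X] in A[X].

Let X′ be the set of points that lie both in the closure of the isolated points and in the closure of the union of the clopen Cantor subsets. A clopen set misses X′ exactly when it is the union of an atomic and an atomless clopen set. So for each n, a sentence τₙ about the algebra of clopen sets says that the n-th iterate X⁽ⁿ⁾ is nonempty.

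Let σₙ say that some interval of the defined order is a Boolean lattice satisfying τₙ. An interval of D[X] is a finite product of orders Iⱼ[Xⱼ], where the Xⱼ form a clopen partition and the Iⱼ are intervals of D. If it is Boolean, then each Iⱼ is Boolean. The interval is then the clopen algebra of a finite disjoint union of copies of the Xⱼ. On the other hand, a covering pair in D gives an interval isomorphic to the clopen algebra of X itself. Hence

A[X] satisfies σₙ if and only if X⁽ⁿ⁾ ≠ ∅.

Write X ≡₀ Y for all nonempty X and Y. Write X ≡ₖ₊₁ Y if every partition of either space into nonempty clopen pieces can be matched by such a partition of the other, with corresponding pieces ≡ₖ. A tuple in A[X] is constant on the pieces of a partition. So induction shows that X ≡ₖ Y makes A[X] and A[Y] satisfy the same Σₖ sentences.

Call Y a *halo* of a nonempty closed subspace X if Y ∖ X is a union of isolated points and clopen Cantor sets, and points of both kinds accumulate at every point of X. Then Y′ = X. Every nonempty space has a halo: for each piece of each of a sequence of ever finer partitions, attach one new point and one new Cantor set near that piece.

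We claim that if X₁ ≡ₖ X₂, then any halos Y₁, Y₂ of them satisfy Y₁ ≡ₖ₊₁ Y₂. For k = 0, it suffices that both halos are infinite. For k > 0, consider a clopen partition of Y₁. A piece that misses X₁ is a finite set, possibly together with a Cantor set. Choose disjoint clopen copies of these pieces in Y₂ ∖ X₂. Every other piece is a halo of its trace on X₁. Match these traces in X₂, and extend the matching partition to the remainder of Y₂. By induction, the corresponding halos are ≡ₖ. The other direction is symmetric, so the claim follows.

Start with a point and a halo of a point, and take halos k times. We obtain spaces X ≡ₖ Y with X⁽ᵏ⁺¹⁾ empty and Y⁽ᵏ⁺¹⁾ nonempty. Then A[X] and A[Y] satisfy the same Σₖ sentences but disagree on σₖ₊₁. Since k was arbitrary, the lemma is proved. ∎

Now let φ violate rectangularity at ū, ū′, v̄, v̄′ in a finite algebra A. To a pair (ȳ₁, ȳ₂) associate the set of x̄ satisfying φ(x̄, ȳ₁) ∧ φ(x̄, ȳ₂). Inclusion between nonempty sets of this form is expressed by an h-formula. The set for (v̄, v̄′) contains ū and is properly included in the set for (v̄, v̄). So the lemma applies. ∎

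### Proof of Proposition 8

To show that the level exceeds m, it suffices to find A₀, A₁, … in V_c with three properties. They satisfy the same Σₘ sentences, they are pairwise elementarily inequivalent, and A₀ is ℵ₀-categorical. For then the reduct of A₀ without c has only finitely many 1-types. So some Aₙ differs from A₀ on a sentence that does not mention c.

Suppose that R is not semisimple. Then some simple module S is not injective. Let E be a finite injective module containing S, and put

Pₙ = E^(ω) ⊕ Sⁿ,

with all constants zero and a trivial static part. These modules embed in one another, so they satisfy the same Σ₁ sentences. The countable direct sum P₀ of copies of a finite module is ℵ₀-categorical (Baur 1975).

By Baer's criterion, some homomorphism from a left ideal I into S does not extend to R. For a module P, consider the index in Hom(I, P) of the subgroup of homomorphisms that do extend. Since I is finite, each finite value of this index is expressed by a sentence. For Pₙ the index is qⁿ, for a fixed q > 1. So the Pₙ are pairwise inequivalent, and the level is at least 2.

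Now suppose that d ≥ 2. We use a familiar construction on rooted trees (cf. Chandra and Harel 1982), with the parent function in the vocabulary. Write X ≺ⱼ Y for an inclusion that preserves Σⱼ and Πⱼ formulas.

Let X₁ and Y₁ be roots with one and two children, so that X₁ ≺₀ Y₁. Let Xⱼ₊₁ be a root with countably infinitely many copies of Yⱼ below it. Let Zⱼ₊₁(n) be the result of adding n copies of Xⱼ below that root, and put Yⱼ₊₁ = Zⱼ₊₁(1). By induction, all these trees are finite or ℵ₀-categorical, and the trees Zⱼ₊₁(n) are pairwise inequivalent.

Assume that Xⱼ ≺ⱼ₋₁ Yⱼ. Enlarge the n added copies of Xⱼ to copies of Yⱼ, obtaining a tree W. Playing the Ehrenfeucht game on subtrees gives Zⱼ₊₁(n) ≺ⱼ₋₁ W, while W is an elementary extension of Xⱼ₊₁. A Σⱼ formula over Xⱼ₊₁ that holds in Zⱼ₊₁(n) therefore holds in W, and hence in Xⱼ₊₁. It follows that Xⱼ₊₁ ≺ⱼ Zⱼ₊₁(n). In particular, the trees Z_d(n) all satisfy the same Σ_{d−1} sentences.

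Let C = S₀ ⊂ S₁ ⊂ … ⊂ S_d be the nodes of a one-generated free static algebra that attains the depth. For a tree t of height d, form Q(t) by taking a copy of Sᵢ for each vertex of height i and gluing it to its parent's copy along Sᵢ₋₁. Its elements are the pairs (v, s), with v of height i and s ∈ Sᵢ ∖ Sᵢ₋₁, where S₋₁ is empty. An operation acts on s and replaces v by the appropriate ancestor.

Thus Q(t) is defined from t without quantifiers. Conversely, t is uniformly interpretable in Q(t) as its tree of nodes. With a trivial additive part, the algebras Q(Z_d(n)) have the three required properties for m = d − 1. So the level is at least d. ∎

### Proofs of Propositions 9 and 10

A nonabelian variety of groups contains a group G generated by noncommuting elements a and b. Factor by a normal subgroup maximal among those that omit [a, b]. We may then assume that the commutator subgroup G′ is the least nontrivial normal subgroup.

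If G′ is abelian, then G is residually finite, as is every finitely generated metabelian group (Hall 1959). Having a least nontrivial normal subgroup, it is finite. The equation xy = yx holds at (1, 1), (1, b) and (a, 1), but fails at (a, b). So Proposition 7 applies.

Otherwise G has trivial center and no nontrivial direct decomposition. For pairs x̄ and ȳ, an h-formula says that the centralizers C(x̄) and C(ȳ) commute, meet trivially, and have product G. Order its solutions by inclusion of C(x̄). There are exactly two classes, with C(x̄) = 1 and C(x̄) = G, and both are realized using the pairs (a, b) and (1, 1). The lemma applies. This proves Proposition 9. Abelian varieties of groups have level at most 2, by the Baur–Monk theorem.

For Proposition 10, take a nontrivial finite member A and the chain A ⊂ A² ⊂ A⁴ ⊂ … of diagonal embeddings. As in Kelly's (1988) Proposition 8, present each algebra until the investigator's conjecture entails its cardinality, and then pass to the next. With bookkeeping, the result presents the infinite union, and infinitely many of the conjectures are false in it. ∎

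## 5. Conclusion

For locally finite equational background knowledge, we now have the exact difficulty of discovering the complete truth. An operation can be accommodated only if it decomposes into a linear part and a classifying part. The linear part requires at most universal evidence, and the classifying part requires one more quantifier block for each rank beyond the first. When the possible worlds form the variety generated by a given finite algebra of finite vocabulary, an algorithm determines what evidence is needed.

Kelly chose his syntactic parameters by analogy with the decision problem. The results here show how far the analogy reaches. The module and unary factors of McKenzie and Valeriote's decidable varieties reappear as exactly the discoverable ones, whether or not the theory of the modules is decidable. Their third factor, of which Boolean algebras are the simplest example, lies beyond the reach of evidence of any bounded complexity.
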